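# On the Limits of Global Convergence of the Zhao–Fan Levenberg–Marquardt Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao and Fan proved that their Levenberg–Marquardt (LM) algorithm drives the gradient of the merit function to zero when both the function and its Jacobian are globally Lipschitz. We determine how far this result extends. Let $L(R)$ be the Lipschitz constant of the Jacobian on the ball of radius $R$. The algorithm stops for every gradient tolerance $\varepsilon>0$ if $L(R)=o(\sqrt R)$, and $o$ cannot be replaced by $O$. If $L(R)=O(R^\alpha)$ with $0\le\alpha<1/2$, its worst-case complexity is $\Theta(\varepsilon^{-3})$. In particular, it stops on every quadratic system. On an explicit solvable cubic system, however, the gradient norm tends to infinity from an open set of starting points, for every choice of the parameters. For the classical rule, which has no lower safeguard on the LM parameter, this already happens on a quadratic system in two unknowns. Finally, the whole gradient sequence need not tend to zero if either Lipschitz condition is dropped.

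**Keywords** Levenberg–Marquardt method · Nonlinear equations · Global convergence · Worst-case complexity · Counterexample

## 1 Introduction

Let $F:R^n\to R^n$ be continuously differentiable with Jacobian $J$. To solve

$$F(x)=0, \tag{1.1}$$

the Levenberg–Marquardt (LM) method [5,6] uses the trial step

$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}g_k. \tag{1.2}$$

Here $g=J^TF$ is the gradient of $\frac12\|F\|^2$, and the subscript $k$ denotes evaluation at $x_k$. Put

$$Ared_k=\|F_k\|^2-\|F(x_k+d_k)\|^2,\qquad Pred_k=\|F_k\|^2-\|F_k+J_kd_k\|^2 .$$

The iteration is *successful*, and the step is accepted, if $r_k=Ared_k/Pred_k\ge p_0$. The classical rule for the LM parameter is

$$\lambda_{k+1}=\begin{cases}c_0\lambda_k,& r_k<p_1,\\ \lambda_k,& r_k\in[p_1,p_2],\\ c_1\lambda_k,& r_k>p_2,\end{cases} \tag{1.3}$$

where $0<p_0<p_1<p_2<1$ and $0<c_1<1<c_0$. Fan [4] took $\lambda_k=\mu_k\|F_k\|$ and applied (1.3) to $\mu_k$, with a safeguard $\mu_k\ge m>0$.

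In [14], Zhao and Fan took $\lambda_k=\mu_k\|g_k\|$ and, after a successful iteration, set

$$\mu_{k+1}=\begin{cases}c_0\mu_k,& \mu_k\|g_k\|<p_1,\\ \mu_k,& \mu_k\|g_k\|\in[p_1,p_2],\\ \max\{c_1\mu_k,m\},& \mu_k\|g_k\|>p_2.\end{cases} \tag{1.4}$$

That algorithm reaches $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations. In [15], they combined (1.4) with

$$\lambda_k=\mu_k\|F_k\|^2. \tag{1.5}$$

For this algorithm they proved weak global convergence, $\liminf\|g_k\|=0$, and then strong global convergence, $\lim\|g_k\|=0$. Both theorems assume that

$$F\text{ is globally Lipschitz}\quad\text{and}\quad J\text{ is globally Lipschitz}. \tag{1.6}$$

Weak global convergence says exactly that the algorithm stops for every positive tolerance. However, the only polynomial systems that satisfy (1.6) are the affine ones.

A bound on the Jacobian is a usual hypothesis in this subject. Moré [9] obtained weak convergence of a scaled gradient for every continuously differentiable $F$, and of the gradient itself when the $J_k$ are bounded. The complexity analyses of Bergou, Diouane and Kungurtsev [1] and of Marumo, Okuno and Takeda [7] assume that $J$ is bounded, at least on a level set. Powell [12] allowed the model Hessians of a trust region method to grow linearly with $k$, which is a hypothesis on the run. Nesterov [10] needed only a Lipschitz Jacobian for his modified Gauss–Newton method, but measured stationarity through the local model.

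On the negative side, Yuan [13] showed that strong convergence of a trust region method can fail if every decrease is accepted. Mascarenhas [8] gave divergent examples for the Gauss–Newton method with line search. We know of no earlier polynomial system on which a ratio-controlled LM algorithm has been proved to have $\|g_k\|\to\infty$.

Let $L(R)$ be the Lipschitz constant of $J$ on $\{x:\|x\|\le R\}$, and let

$$\ell=\limsup_{R\to\infty}\frac{L(R)}{\sqrt R}. \tag{1.7}$$

We prove the following for the algorithm of [15].

- It satisfies $\liminf\|g_k\|\le(\ell/(p_0m))^2$. There is a smooth planar system with $0<\ell<\infty$ and a run with $\lim\|g_k\|\ge c\,\ell^2/m^2$, where $c>0$ is an absolute constant. So $\sqrt R$ is the exact threshold for weak global convergence.
- If $L(R)=O(R^\alpha)$ with $0\le\alpha<1/2$, it needs $O(\varepsilon^{-3})$ iterations. This order is attained in the worst case even under (1.6), so the bound of [14] does not carry over to (1.5).
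- It stops on every quadratic system if $\varepsilon>0$. On a cubic system in four unknowns, $\|F_k\|\to1$ and $\|g_k\|\to\infty$ from an open set of starting points.
- Either half of (1.6) implies weak global convergence. Neither half implies strong global convergence.

We also show that under the classical rule (1.3), $\|g_k\|$ can grow linearly in $k$ on the quadratic system $ty=1$, $y=-1$.

Section 2 states the algorithm and proves weak global convergence. Section 3 determines the complexity. Counterexamples to weak and strong global convergence are given in Sects. 4 and 5, and Sect. 6 concludes.

## 2 The LM Algorithm and Weak Global Convergence

We first recall the algorithm, then prove its weak global convergence without (1.6).

**Algorithm 2.1** (*Zhao and Fan* [15])

Step 1. Choose $x_0\in R^n$, $\mu_0>m>0$, $0<p_0<p_1<p_2<1$, $0<c_1<1<c_0$ and $\varepsilon\ge0$. Set $k:=0$.

Step 2. Stop if $\|g_k\|\le\varepsilon$. Otherwise compute $d_k$ from (1.2) and (1.5).

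Step 3. If $r_k\ge p_0$, put $x_{k+1}=x_k+d_k$ and obtain $\mu_{k+1}$ from (1.4). If not, put $x_{k+1}=x_k$ and $\mu_{k+1}=c_0\mu_k$. Increase $k$ by one and return to Step 2.

Unless a tolerance is mentioned, we take $\varepsilon=0$. The norms $\|F_k\|$ are nonincreasing, $\mu_k\ge m$, and $c_1\mu_k\le\mu_{k+1}\le c_0\mu_k$. We write $B(x,R)$ for a closed ball.

**Lemma 2.1** *Let $d$ be the LM step at $x$ with parameter $\lambda>0$, and let $q=F(x+d)-F-Jd$, where $F,J,g$ are evaluated at $x$. Then*

$$\frac{\|g\|}{\|J\|^2+\lambda}\le\|d\|\le\frac{\|F\|}{2\sqrt\lambda}, \tag{2.1}$$

$$Pred=\|Jd\|^2+2\lambda\|d\|^2,\qquad Pred-Ared=2(F+Jd)^Tq+\|q\|^2, \tag{2.2}$$

$$g(x+d)=-\lambda d+J^Tq+(J(x+d)-J)^TF(x+d). \tag{2.3}$$

*Proof* The lower bound in (2.1) follows from (1.2). The upper bound follows from the singular value decomposition and $z/(z^2+\lambda)\le1/(2\sqrt\lambda)$. The identities follow from $J^T(F+Jd)=-\lambda d$ and $F(x+d)=F+Jd+q$. □

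In Algorithm 2.1 we therefore have $\|d_k\|\le1/(2\sqrt{\mu_k})$, and every successful iteration satisfies

$$\|F_k\|^2-\|F_{k+1}\|^2\ge2p_0\lambda_k\|d_k\|^2,\qquad \|F_{k+1}\|\le\|F_k\|e^{-p_0\mu_k\|d_k\|^2}. \tag{2.4}$$

If $\|g_k\|\ge\tau>0$ and $\|J_k\|\le M$, then $\lambda_k\ge m\tau^2/M^2$. By (2.1) and (2.4), there is then a constant $c=c(\tau,M,m)>0$ such that

$$\lambda_k\|d_k\|\ge c,\qquad \|F_k\|^2-\|F_{k+1}\|^2\ge2p_0c\|x_{k+1}-x_k\|. \tag{2.5}$$

The next lemma is proved by a standard trust region argument.

**Lemma 2.2** *If $F$ is continuously differentiable and Algorithm 2.1 does not stop, then $g$ vanishes at every accumulation point of $\{x_k\}$.*

*Proof* Suppose that $g(\bar x)\ne0$ at an accumulation point $\bar x$. Choose a ball $B$ centered at $\bar x$ on which $\|g\|\ge\tau>0$ and $\|J\|\le M$. By (2.5), the sum of $\|x_{k+1}-x_k\|$ over all $k$ with $x_k\in B$ is finite. So a sufficiently late iterate close to $\bar x$ has all its successors in $B$, and $x_k\to\bar x$.

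For $x_k\in B$ we have $Pred_k\ge2c\|d_k\|$. By uniform continuity of $J$ on compact sets, $Pred_k-Ared_k=o(\|d_k\|)$ uniformly as $\|d_k\|\to0$. Since $\|d_k\|\le1/(2\sqrt{\mu_k})$, there is $\bar\mu>p_2/\tau$ such that $x_k\in B$ and $\mu_k\ge\bar\mu$ imply $r_k\ge p_0$ and $\mu_{k+1}\le\mu_k$.

Hence $\{\mu_k\}$ is bounded, and infinitely many iterations are successful. Their step lengths are at least $c/\lambda_k$, which is bounded away from zero. This contradicts $x_k\to\bar x$. □

It remains to treat runs that escape to infinity. We estimate the gradient at the new iterate, as is done for cubic regularization [11], and we weight path length by $1/\|x\|$, as in Cerami's compactness condition [3]. Part (a) below is the analogue of Moré's result [9].

**Theorem 2.1** *Let $F$ be continuously differentiable, and suppose that Algorithm 2.1 does not stop.*

*(a) If $J$ is bounded, then $\liminf_{k\to\infty}\|g_k\|=0$.*

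*(b) If $\ell<\infty$, then*

$$\liminf_{k\to\infty}\|g_k\|\le\Big(\frac{\ell}{p_0m}\Big)^2. \tag{2.6}$$

*In particular, the lower limit is zero if $L(R)=o(\sqrt R)$. This includes every system with a Lipschitz Jacobian, and so every quadratic system.*

*Proof* (a) If $\|g_k\|\ge\tau>0$ for all large $k$, then $\{x_k\}$ converges by (2.5). This contradicts Lemma 2.2.

(b) Suppose that (2.6) fails. Then there are $\ell_1>\ell$ and $\tau>(\ell_1/(p_0m))^2$ with $\|g_k\|\ge\tau$ for all large $k$. By Lemma 2.2, $R_k=\|x_k\|\to\infty$.

The steps are bounded. So for large $k$, the Jacobian has Lipschitz constant at most $\ell_1\sqrt{R_k}$ between $x_k$ and $x_k+d_k$, and

$$\|J_k\|\le\|J(0)\|+\int_0^{R_k}L(R)\,dR\le\tfrac23\ell_1R_k^{3/2}. \tag{2.7}$$

For large successful $k$, (2.3) now gives

$$\tau\le\lambda_k\|d_k\|+\tfrac13\ell_1^2R_k^2\|d_k\|^2+\ell_1\sqrt{R_k}\,\|F_0\|\|d_k\|. \tag{2.8}$$

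Let $\omega=5/(3p_0m)$. We claim that, for all large successful $k$,

$$\mu_k\|d_k\|\ge m\omega/R_k. \tag{2.9}$$

Case I. $\|d_k\|\ge\omega/R_k$. Then (2.9) follows from $\mu_k\ge m$.

Case II. $\|d_k\|<\omega/R_k$. The second term on the right of (2.8) is at most $25\tau/27$, and the third tends to zero. So $\mu_k\|d_k\|\ge\tau/(27\|F_0\|^2)$, which implies (2.9) for large $k$.

By (2.4) and (2.9),

$$\log\frac{\|F_k\|}{\|F_{k+1}\|}\ge\frac53\,\frac{\|x_{k+1}-x_k\|}{R_k}\ge\frac53\log\frac{R_{k+1}}{R_k}$$

for all large $k$, the unsuccessful case being trivial. Thus $R_k^{5/3}\|F_k\|$ is bounded. Together with (2.7), this gives $\|g_k\|=O(R_k^{-1/6})\to0$, a contradiction. □

*Remark 2.1* The growth condition can be avoided by changing the algorithm. Take $\lambda_k=\mu_k(1+\|J_k\|^4)\|F_k\|^2$. Then $\|g_k\|\ge\tau$ implies $\lambda_k\ge m\tau^2\|J_k\|^2$, which is the familiar device of bounding the condition number in (1.2). So (2.5) holds with $c=m\tau^3/(1+m\tau^2)$ and no bound on $J$. The proofs of Lemma 2.2 and Theorem 2.1(a) then give weak global convergence for every continuously differentiable $F$.

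## 3 Worst-Case Complexity

In this section, we show that the order of the complexity is the same for all growth exponents below $1/2$.

**Assumption 3.1** There are $0\le\alpha<1/2$ and $\Lambda\ge1$ such that $\|F_0\|\le\Lambda$, $\|J_0\|\le\Lambda$, and $J$ has Lipschitz constant at most $\Lambda R^\alpha$ on $B(x_0,R)$ for every $R\ge1$.

**Theorem 3.1** *Under Assumption 3.1, Algorithm 2.1 with $0<\varepsilon\le1/2$ stops within $C\varepsilon^{-3}$ iterations. The constant $C$ depends only on $\alpha$, $\Lambda$ and the parameters $\mu_0,m,p_0,p_1,p_2,c_0,c_1$.*

*Proof* Below, $C$ and $c$ denote positive constants with this dependence. Suppose that $\|g_k\|>\varepsilon$ for $0\le k\le N$. We may assume that $N\ge\varepsilon^{-3}$ and that $N$ exceeds any given constant. Let $S$ be the set of successful indices $k<N$.

*The region visited.* The steps are bounded, so $\|J_N\|\le CN^2$ and $\|F_N\|\ge\varepsilon/\|J_N\|\ge cN^{-3}$. By (2.4),

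$$\sum_{k\in S}\lambda_k\|d_k\|^2\le C,\qquad \sum_{k\in S}\mu_k\|d_k\|^2\le C\log N. \tag{3.1}$$

By $\mu_k\ge m$ and the Cauchy–Schwarz inequality, all iterates and trial points up to index $N$ lie in $B(x_0,R)$, where $R=C\sqrt{N\log N}\ge1$. On this ball, $J$ has Lipschitz constant at most $H=\Lambda R^\alpha$, and $\|J\|\le2RH$.

*The size of the parameter.* Suppose that $\lambda_k\ge H\|F_k\|/(1-p_0)$. By (2.1), the remainder satisfies $\|q\|\le\frac12H\|d_k\|^2\le\|F_k\|$. Then (2.2) gives

$$1-r_k\le\frac{3\|F_k\|\|q\|}{2\lambda_k\|d_k\|^2}\le1-p_0,$$

so the iteration is successful. Hence $\mu_k$ can increase only if $\mu_k<H/((1-p_0)\|F_k\|)$ or $\mu_k<p_1/\varepsilon$. Since $\|F_k\|$ is nonincreasing, induction gives $\mu_k\le C(\varepsilon^{-1}+H/\|F_k\|)$. Therefore

$$\lambda_k\le C(\varepsilon^{-1}+H)\quad(k\le N),\qquad \mu_N\le CN^4. \tag{3.2}$$

*The effect of rule (1.4).* Let $U=\{k\in S:\mu_k\|g_k\|\ge p_1\}$. Every iteration outside $U$ multiplies $\mu_k$ by $c_0$, so

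$$\mu_0c_0^{N-|U|}c_1^{|U|}\le CN^4.$$

Hence $|U|\ge3N/l$ for an integer $l$ depending only on $c_0$ and $c_1$. At most $N/l$ elements of $S$ are more than $l$ away from their predecessor in $S$, and one has no predecessor. So at least $N/l$ indices $k\in U$ have a predecessor $j\ge k-l$. For these, $g_k=g_{j+1}$ and $\mu_k\le c_0^l\mu_j$. Thus the set

$$S'=\{j\in S:\mu_j\|g_{j+1}\|\ge p_1c_0^{-l}\}$$

has at least $N/l$ elements.

*Counting.* For $j\in S'$, (2.3) gives

$$\|g_{j+1}\|\le\lambda_j\|d_j\|+RH^2\|d_j\|^2+H\|F_j\|\|d_j\|.$$

One of the three terms is at least $\|g_{j+1}\|/3$. In the three cases we obtain, respectively,

$$\lambda_j\|d_j\|^2\ge\frac{c\,\varepsilon^2}{\varepsilon^{-1}+H},\qquad \mu_j\|d_j\|^2\ge\frac{c}{RH^2},\qquad \lambda_j\|d_j\|^2\ge\frac{\mu_j\|g_{j+1}\|^2}{9H^2}\ge\frac{c\,\varepsilon}{H^2}.$$

It follows from (3.1) that

$$N\le C\big(\varepsilon^{-3}+H\varepsilon^{-2}+RH^2\log N+H^2\varepsilon^{-1}\big).$$

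We have $\varepsilon^{-1}\le N^{1/3}$, $H\le C(N\log N)^{\alpha/2}$ and $\alpha<1/2$. So the last three terms are $o(N)$, and $N\le C\varepsilon^{-3}$. □

The matching lower bound needs only one affine equation. As in [2], the example depends on $\varepsilon$, while the constants in the assumptions do not.

**Theorem 3.2** *Let $F(x)=1+2\varepsilon x$ on $R$, and let $x_0=0$. For all sufficiently small $\varepsilon>0$, Assumption 3.1 holds with $\Lambda=1$, (1.6) holds with both constants at most one, and Algorithm 2.1 with tolerance $\varepsilon$ takes at least $c_1p_1/(64\varepsilon^3)$ iterations.*

*Proof* The assumptions are clear. Every iteration is successful, $0<F_k\le1$, and $g_k=2\varepsilon F_k$. So the algorithm stops at the first index $N$ with $F_N\le1/2$.

If $\mu_k<p_1/(2\varepsilon)$, then $\mu_{k+1}=c_0\mu_k$. Hence $\mu_k\ge\min\{c_0^k\mu_0,\;c_1p_1/(2\varepsilon)\}$. For $k<N$,

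$$F_k-F_{k+1}=\frac{4\varepsilon^2F_k}{4\varepsilon^2+\mu_kF_k^2}\le\frac{8\varepsilon^2}{\mu_k}.$$

Summing, we obtain

$$\frac12\le\frac{8c_0\varepsilon^2}{(c_0-1)\mu_0}+\frac{16\varepsilon^3N}{c_1p_1}.$$

The first term on the right is at most $1/4$ for small $\varepsilon$, which gives the result. □

## 4 Failure of Weak Global Convergence

Our examples have a curved valley that runs to infinity with increasingly steep walls. Each step removes the previous deviation from the valley floor and moves along the tangent, which creates a new deviation. This deviation is small enough to pass the ratio test, but it produces a large gradient.

We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between two positive constants.

### 4.1 Some Properties of the Step

Split

$$F=\begin{pmatrix}G\\ \varphi\end{pmatrix},\qquad J=\begin{pmatrix}A\\ b^T\end{pmatrix},\qquad q=\begin{pmatrix}q_G\\ q_\varphi\end{pmatrix},$$

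where $\varphi$ is scalar. At a point where $A$ has rank $n-1$, let $v$ be a unit vector in its kernel, and put

$$A^+=A^T(AA^T)^{-1},\qquad \sigma=-b^Tv,\qquad \beta=\|b^TA^+\|,\qquad \eta=\|G\|+\beta\|F\|.$$

Since $v^Tg=-\sigma\varphi$, the point is not stationary if $\sigma\varphi\ne0$.

**Lemma 4.1** *Write the LM step with parameter $\lambda>0$ as $d=sv+e$ with $e\perp v$, and let $u=G+Ad$. Then*

$$\|u\|\le\lambda\|A^+\|^2\|G\|+\beta\|F\|,\qquad \|e\|\le\|A^+\|\eta,$$

$$s=\frac{\sigma(\varphi+b^Te)}{\lambda+\sigma^2},\qquad |b^Te|\le\beta\eta.$$

*Proof* Let $w=\varphi+b^Td$. Then $|w|\le\|F+Jd\|\le\|F\|$, $e=A^+(u-G)$, and

$$A^Tu+wb+\lambda d=0. \tag{4.1}$$

Multiply (4.1) by $(A^+)^T$. With the positive semidefinite matrix $Z=\lambda(A^+)^TA^+$, this gives

$$(I+Z)u=ZG-w(A^+)^Tb,\qquad (I+Z)(u-G)=-G-w(A^+)^Tb.$$

The first equation bounds $u$. The second gives $\|u-G\|\le\eta$, which bounds $e$ and $b^Te$. Finally, multiplying (4.1) by $v^T$ gives $\lambda s=\sigma w=\sigma(\varphi-\sigma s+b^Te)$. □

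**Assumption 4.1** $F$ is twice continuously differentiable. There are an open set $D\subset\{x:\|x\|>1\}$ and a constant $\gamma>1$ such that the open set

$$V=\{x\in D:\|G(x)\|<\|x\|^{-\gamma}\}$$

is unbounded, and the following hold uniformly as $\rho=\|x\|\to\infty$ in $V$.

(a) $B(x,1)\subset D$, and $\|F''\|=O(\rho)$ on $B(x,1)$.

(b) $A$ has rank $n-1$, and $v$ can be oriented so that

$$v^Tx\asymp\rho,\quad \sigma\asymp\rho^{-\gamma},\quad \|A^+\|=o(1),\quad \beta=o(\sigma),\quad 0<\varphi=O(1),\quad \sigma=o(\varphi).$$

(c) There is a function $\Gamma$ on $V$ with positive infimum such that, whenever $d=sv+e$ with $s\asymp\sigma/\varphi$ and $\|e\|=O(\|A^+\|\sigma)$, the remainder $q=F(x+d)-F-Jd$ satisfies

$$\|q_G\|=o(\sigma),\qquad q_\varphi=o(\sigma^2/\varphi),\qquad \|J^Tq\|\sim\Gamma(x)(s\varphi/\sigma)^2.$$

**Lemma 4.2** *Let Assumption 4.1 hold, and let $\mu$ range over a compact subinterval of $(0,\infty)$. Let $d$ be the LM step at $x\in V$ with $\lambda=\mu\|F\|^2$. Then $x+d\in V$ for large $\rho$, and uniformly as $\rho\to\infty$,*

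$$d=\frac{\sigma}{\mu\varphi}(v+o(1)),\qquad \|x+d\|-\|x\|\asymp\frac\sigma\varphi,\qquad \frac{Ared}{Pred}\to1,\qquad \|g(x+d)\|\sim\frac{\Gamma(x)}{\mu^2}.$$

*Proof* In $V$ we have $\|G\|=O(\sigma)$. Hence $\|F\|\sim\varphi$, $\lambda\sim\mu\varphi^2=O(1)$, $\sigma^2=o(\lambda)$ and $\eta=O(\sigma)$. Lemma 4.1 gives

$$s\sim\frac{\sigma}{\mu\varphi}=o(1),\qquad \|e\|=O(\|A^+\|\sigma)=o(s),\qquad \|u\|=o(\sigma).$$

This proves the formula for $d$ and shows that (c) applies. The second estimate follows from $x^Td/\rho\le\|x+d\|-\|x\|\le\|d\|$. Since $G(x+d)=u+q_G=o(\rho^{-\gamma})$, we have $x+d\in V$.

By (2.2), $Pred\ge2\lambda s^2\asymp\sigma^2$, while

$$|Pred-Ared|\le2\|u\|\|q_G\|+2\|F\||q_\varphi|+\|q\|^2=o(\sigma^2).$$

So the ratio tends to one. In (2.3), the first term is $o(1)$ and the third is $O(\rho s\varphi)=O(\rho^{1-\gamma})=o(1)$. The last estimate therefore follows from (c). □

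**Lemma 4.3** *Let Assumption 4.1 hold with $\liminf_{\rho\to\infty}\Gamma>p_2c_0^2\mu_0^2/m$. If $x_0\in V$ and $\|x_0\|$ is sufficiently large, then Algorithm 2.1 does not stop, every iteration is successful, $x_k\in V$, $\mu_k\le c_0\mu_0$, and $\|x_k\|$ increases to infinity. Moreover, $\mu_k=m$ for all large $k$, and*

$$\|g_{k+1}\|\sim\Gamma(x_k)/m^2.$$

*Proof* Apply Lemma 4.2 on $[m,c_0\mu_0]$. There is $\rho_0$ with the following property. If $x_k\in V$, $\|x_k\|>\rho_0$ and $\mu_k\le c_0\mu_0$, then $g_k\ne0$, iteration $k$ is successful, $x_{k+1}\in V$, and

$$\|x_{k+1}\|\ge\|x_k\|+c\|x_k\|^{-\gamma},\qquad m\|g_{k+1}\|>p_2,$$

where $c>0$ is fixed. We always have $\mu_1\le c_0\mu_0$. By induction, the property applies for every $k$, and $\mu_{k+1}=\max\{c_1\mu_k,m\}$ for $k\ge1$. The assertions follow. □

### 4.2 Critical Growth and a Cubic System

The first example is a logarithmic spiral. It shows that $o(\sqrt R)$ cannot be weakened to $O(\sqrt R)$ in Theorem 2.1, and that Theorem 3.1 is false for $\alpha=1/2$.

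**Theorem 4.1** *For every choice of the parameters of Algorithm 2.1, there are $F\in C^\infty(R^2,R^2)$ with $0<\ell<\infty$ and a nonempty open set of starting points from which the algorithm does not stop and*

$$\lim_{k\to\infty}\|g_k\|\ge c\,\ell^2/m^2.$$

*Here $c>0$ is an absolute constant.*

*Proof* Use polar coordinates $(\rho,\theta)$ with unit vectors $e_\rho,e_\theta$, and put $\chi=\theta-\log\rho$. For $\rho\ge1$ define

$$G=K\rho^{5/2}\sin\chi,\qquad \varphi=\rho^{-1/4}, \tag{4.2}$$

where $K>0$. Extend $F$ smoothly to the unit disc by a cutoff. For $\rho\ge1$ we have $\|G''\|\le C_*K\rho^{1/2}$ with an absolute constant $C_*$, as well as $G'''=O(\rho^{-1/2})$ and $\varphi''=O(\rho^{-9/4})$. So $\ell\le C_*K$.

We verify Assumption 4.1 with $D=\{\rho>1\}$ and $\gamma=5/4$. The set $V$ contains the spiral $\chi=0$, $\rho>1$, and (a) is clear. In $V$ we have $\sin\chi\to0$ and

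$$\nabla G=K\rho^{3/2}\big(\tfrac52\sin\chi\;e_\rho+\cos\chi\,(e_\theta-e_\rho)\big),\qquad b=-\tfrac14\rho^{-5/4}e_\rho.$$

Thus

$$\|\nabla G\|\sim\sqrt2K\rho^{3/2},\qquad v=\frac{e_\rho+e_\theta}{\sqrt2}+o(1),\qquad \sigma\sim\frac{\rho^{-5/4}}{4\sqrt2}.$$

Since $\|A^+\|=1/\|\nabla G\|$ and $\beta\le\|b\|\|A^+\|$, (b) holds.

For (c), identify $x$ with a complex number $z$. The second derivative of $\log z$ in the direction $(e_\rho+e_\theta)/\sqrt2=e^{i\pi/4}z/\rho$ is $-i/\rho^2$. Since $\chi=\operatorname{Im}\log z-\operatorname{Re}\log z$, we get $\chi''[v,v]\sim-\rho^{-2}$. Also $\nabla\chi^Tv=o(1/\rho)$. The product rule now gives

$$|G''[v,v]|\sim K\rho^{1/2},$$

which also shows that $\ell>0$. The steps in (c) have $d=s(v+o(1))$ and $s\asymp1/\rho$. Hence

$$|q_G|\sim\tfrac12K\rho^{1/2}s^2=O(\rho^{-3/2}),\qquad q_\varphi=O(\rho^{-17/4}),\qquad \|J^Tq\|\sim\frac{K^2\rho^2s^2}{\sqrt2}.$$

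So (c) holds with the constant $\Gamma=K^2/(32\sqrt2)$. For large $K$, Lemma 4.3 applies and gives $\|g_k\|\to K^2/(32\sqrt2\,m^2)$. Since $K\ge\ell/C_*$, the result follows. □

Next we show that degree two in Theorem 2.1 is best possible. For $x=(\xi_1,\xi_2,\xi_3,\xi_4)$, let

$$F(x)=\begin{pmatrix}\xi_1(\xi_1\xi_3-\xi_2^2)\\ \xi_3^3-\xi_1\xi_2\\ \xi_1(\xi_1\xi_4-\xi_2)\\ 1+\xi_4\end{pmatrix}. \tag{4.3}$$

The first three components vanish on the curve $(t^5,t^4,t^3,t^{-1})$. The value $t=-1$ gives a solution of (1.1), and the valley is the branch $t\to+\infty$.

**Theorem 4.2** *Let $F$ be given by (4.3). For every choice of the parameters and every $\varepsilon\ge0$, there is a nonempty open set of starting points from which Algorithm 2.1 never stops. All iterations are successful, $r_k\to1$, $\|F_k\|\to1$, and*

$$\|g_k\|\sim\frac1{625m^2}\Big(\frac{11k}{25m}\Big)^{1/11}. \tag{4.4}$$

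*Proof* We verify Assumption 4.1 with $D=\{\xi_1>1,\ \xi_2>\frac12\xi_1^{4/5}\}$ and $\gamma=6/5$. The set $V$ contains the above curve for $t>1$. For $x\in D$, put

$$t=\xi_1^{1/5},\qquad T=\operatorname{diag}(t^5,t^4,t^3,t^{-1}),\qquad W=\operatorname{diag}(t^{13},t^9,t^9),\qquad z=T^{-1}x.$$

Then $G(Th)=WG(h)$ for all $h\in R^4$. Since $z_1=1$,

$$W^{-1}G(x)=G(z)=(z_3-z_2^2,\;z_3^3-z_2,\;z_4-z_2)^T.$$

This vector tends to zero as $\rho\to\infty$ in $V$. So $z$ is bounded and $z_2^6-z_2\to0$. As $z_2>1/2$, we obtain $z\to\mathbf 1=(1,1,1,1)^T$. Consequently $t\to\infty$, $\rho\sim t^5$ and $\varphi\to1$. Since $F$ is cubic, (a) follows.

For (b), we have $A=WG'(z)T^{-1}$ and

$$G'(\mathbf 1)=\begin{pmatrix}1&-2&1&0\\-1&-1&3&0\\1&-1&0&1\end{pmatrix}.$$

The kernel of this matrix is spanned by $\hat v=(5,4,3,-1)^T$, and its last three columns have determinant $-5$. So $A$ has rank three, and

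$$v=\frac{T(\hat v+o(1))}{5t^5},\qquad v\to(1,0,0,0)^T,\qquad \sigma\sim\frac{t^{-6}}5.$$

Let $E$ consist of the last three columns of $G'(z)$. Then

$$P=T\begin{pmatrix}0\\E^{-1}\end{pmatrix}W^{-1}$$

is a right inverse of $A$, with $\|P\|=O(t^{-5})$ and $\|b^TP\|=O(t^{-10})$. Since $A^+=(I-vv^T)P$,

$$\|A^+\|=O(t^{-5}),\qquad \beta\le\|b^TP\|+\sigma\|P\|=O(t^{-10}).$$

This proves (b).

For (c), let $s\asymp t^{-6}$, $\|e\|=O(t^{-11})$ and $h=T^{-1}(sv+e)$. Then

$$h_i=\frac{s}{5t^5}(\hat v_i+o(1))\quad(i=1,2,3),\qquad \|h\|=O(t^{-10}).$$

We have $q_\varphi=0$ and $q_G=W\big(G(z+h)-G(z)-G'(z)h\big)$. The second and third components of $q_G$ are $O(t^9\|h\|^2)=O(t^{-11})$. The first component $G^{(1)}$ of $G$ does not involve the fourth variable, and

$$G^{(1)}(\mathbf 1+\delta\hat v)=(1+5\delta)\big((1+5\delta)(1+3\delta)-(1+4\delta)^2\big)=-\delta^2-5\delta^3.$$

So the first component of $q_G$ is asymptotic to $-t^{13}(s/(5t^5))^2=-t^3s^2/25$. In particular, $\|q_G\|=O(t^{-9})=o(\sigma)$. Since $\|\nabla G^{(1)}(x)\|\sim t^{10}$ and $\|J\|=O(t^{10})$,

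$$\|J^Tq\|=(1+o(1))\frac{t^{13}s^2}{25}+O(t^{-1}).$$

Thus (c) holds with $\Gamma=t/625$, which tends to infinity.

Lemma 4.3 therefore applies for all parameter values. Let $t_k$ be the value of $t$ at $x_k$. Lemma 4.2 gives $r_k\to1$ and $t_{k+1}^5-t_k^5\sim t_k^{-6}/(5m)$. Hence $t_{k+1}^{11}-t_k^{11}\to11/(25m)$, and (4.4) follows.

Finally, let $\varepsilon>0$. If $\rho_0$ is large, Lemma 4.2 shows that every run above with $\|x_0\|>\rho_0$ has $\|g_k\|>\varepsilon$ for all $k\ge1$. So the algorithm never stops when started in

$$\{x\in V:\|x\|>\rho_0,\ \|g(x)\|>\varepsilon\}.$$

This set is open, and it is nonempty because it contains the iterate $x_1$ of any such run. □

*Remark 4.1* Theorem 4.2 also holds for $\lambda_k=\mu_k\|F_k\|^\delta$ with any fixed $\delta$, when $\mu_k$ follows the ratio rule with safeguard $m$ as in [4]. Indeed, $\|F\|\to1$ in $V$, so Lemma 4.2 applies on $[m/2,2\mu_0]$ and inductively gives $r_k>p_2$ for all $k$. Hence $\mu_k$ decreases to $m$, and the rest of the proof is unchanged. This covers all three algorithms tested in [15].

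### 4.3 The Classical Rule

Without a lower safeguard on the parameter, a Lipschitz Jacobian is no longer enough. Let

$$F(t,y)=(ty-1,\;1+y)^T. \tag{4.5}$$

The only solution is $(-1,-1)$, and the Jacobian is nonsingular there.

**Theorem 4.3** *Apply the LM method with acceptance test $r_k\ge p_0$ and rule (1.3) to (4.5). For all $\lambda_0>0$, $0<p_0<p_1<p_2<1$ and $0<c_1<1<c_0$, there is a nonempty open set of starting points for which $g_k\neq0$ for all $k$, $\|F_k\|\to1$, and $\|g_k\|\asymp k$ as $k\to\infty$.*

*Proof* Choose $\bar\nu>0$ and $\kappa\ge2$ so large that $\bar\nu^{-3}<1-p_2$ and

$$z^4>(1-p_0)(\kappa^4+2z)+1\qquad\text{for all }z\ge\kappa-1. \tag{4.6}$$

Let $t_*$ be large. Call the pair $(x,\lambda)$, where $x=(t,y)$, *admissible* if

$$t>t_*,\qquad |ty-1|<\kappa^2t^{-2/3},\qquad \lambda\le\lambda_0,\qquad \nu:=\lambda t^{8/3}\ge c_1/\kappa.$$

The points $x_0$ for which $(x_0,\lambda_0)$ is admissible form a nonempty open set. All estimates below are uniform over admissible pairs as $t\to\infty$.

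*The step.* We have $y\sim1/t$, $A=(y,t)$ and $v=(t,-y)^T/\|x\|$. Hence

$$\|F\|\sim\varphi\sim1,\qquad \sigma\sim t^{-2},\qquad \|A^+\|\sim\beta\sim t^{-1},\qquad \eta=O(t^{-2/3}).$$

In particular, $g\ne0$. Lemma 4.1 gives $s\sim t^{-2}/\lambda$, $u=O(t^{-1})$ and $\|e\|=O(t^{-5/3})$. As $e$ is parallel to $(y,t)$, its first component is $O(t^{-11/3})=o(s)$. Writing $d=(d',d'')$, we obtain

$$d'\sim t^{2/3}/\nu,\qquad d''=-t^{-4/3}(\nu^{-1}+o(1)). \tag{4.7}$$

The remainder is $q=(d'd'',0)^T$, so

$$G(x+d)=u+d'd''=-t^{-2/3}(\nu^{-2}+o(1)). \tag{4.8}$$

*The ratio.* Write $\Pi=Pred$ and $r=Ared/Pred$. By (2.2), $\Pi\ge(yd'+td'')^2+\lambda d'^2$. Therefore

$$|d'|\le\sqrt\Pi\,t^{4/3}\nu^{-1/2},\qquad |d''|\le\frac{\sqrt\Pi+y|d'|}{t}\le\sqrt\Pi\,t^{-2/3}(\nu^{-1/2}+o(1)).$$

So $ud'd''=O(t^{-1/3}\Pi)$. By (2.2) and (4.7),

$$1-r=\frac{(d'd'')^2}{\Pi}+o(1)\le\nu^{-3}+o(1). \tag{4.9}$$

Hence $\nu\ge\bar\nu$ implies $r>p_2$.

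On the other hand, the definition of $Pred$ gives

$$\Pi\le G^2+2\varphi|d''|\le t^{-4/3}(\kappa^4+2/\nu+o(1)).$$

If $r\ge p_0$, the equality in (4.9) then yields $\nu^{-4}\le(1-p_0)(\kappa^4+2/\nu)+o(1)$. By (4.6), every successful iteration has

$$1/\nu<\kappa-1. \tag{4.10}$$

*Admissibility is preserved.* A successful iteration increases $t$ by a factor $1+o(1)$. By (4.8) and (4.10), it preserves the bound on $|ty-1|$, and the new value of $\nu$ is at least $c_1\nu>c_1/\kappa$. An unsuccessful iteration keeps $x$ and increases $\nu$. Finally, $\lambda$ increases only when $\nu<\bar\nu$, and then $c_0\lambda\le c_0\bar\nu t_*^{-8/3}\le\lambda_0$.

*The growth of the gradient.* For large $t_*$, we have $\nu_{k+1}\le\sqrt{c_1}\,\nu_k$ if $\nu_k\ge\bar\nu$, and $\nu_{k+1}\le2c_0\nu_k$ in any case. So $c_1/\kappa\le\nu_k\le2c_0\bar\nu$ for all large $k$, and runs of unsuccessful iterations have bounded length.

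By (4.7), each late successful iteration increases $t^{1/3}$ by an amount between two positive constants. Thus $t_k\asymp k^3$, and $\|F_k\|\to1$. By (4.8), $|G(x_k)|\asymp t_k^{-2/3}$. Since $g=(yG,\;tG+\varphi)^T$, we conclude that $\|g_k\|\asymp t_k^{1/3}\asymp k$. □

## 5 Failure of Strong Global Convergence

By Theorem 2.1, either half of (1.6) gives $\liminf\|g_k\|=0$ for Algorithm 2.1. We now show that neither half gives $\lim\|g_k\|=0$.

**Theorem 5.1** *For every choice of the parameters of Algorithm 2.1, there are $F\in C^\infty(R^2,R^2)$ with a globally Lipschitz Jacobian and a starting point such that all iterations are successful and $\limsup_{k\to\infty}\|g_k\|=\infty$.*

*Proof* Choose $0<\theta\le1/4$ so small that

$$e^{\theta/m}\le\min\{2,1/c_1\},\qquad \theta^2/m^2+2\theta\le2m(1-p_0). \tag{5.1}$$

Define

$$a(t)=\theta\sum_{j\ge1}2^{-j}\operatorname{sech}(t-32^j),\qquad \varphi(t)=1+\int_t^\infty a(z)\,dz.$$

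These functions are smooth, with $0<a\le\theta$, $|a'|\le a$ and $1\le\varphi\le2$. We will take

$$F(t,y)=(ty-\psi(t),\;\varphi(t))^T.$$

We first define the intended run, then construct $\psi$.

*The run.* Let $t_0=1$ and $y_0=G_0=0$. With $a_k=a(t_k)$ and $\varphi_k=\varphi(t_k)$, put

$$\lambda_k=\mu_k(G_k^2+\varphi_k^2),\qquad s_k=\frac{a_k\varphi_k}{a_k^2+\lambda_k},$$

$$t_{k+1}=t_k+s_k,\qquad y_{k+1}=y_k-\frac{t_kG_k}{t_k^2+\lambda_k},\qquad G_{k+1}=s_k^2. \tag{5.2}$$

Compute $\mu_{k+1}$ from (1.4) with $g_k=(-a_k\varphi_k,\;t_kG_k)^T$.

We have $s_k\le a_k/\mu_k\le\theta/m<1$. Hence $G_k\le1$, and $a_k^2\le m\le\mu_k$. Together with $|a'|\le a$ and (5.1), this gives

$$\frac{a_k}{6\mu_k}\le s_k\le\frac{a_k}{\mu_k},\qquad \frac12\le\frac{a_{k+1}}{a_k}\le\min\{2,1/c_1\}.$$

In particular, $s_{k+1}\ge s_k/(12c_0)$, so $G_k=O(s_k^2)$.

If $\mu_ka_k\le p_2$, then $\mu_{k+1}a_{k+1}\le2c_0p_2$. Otherwise $\mu_k\|g_k\|>p_2$, and $\mu_{k+1}a_{k+1}\le\max\{\mu_ka_k,m\theta\}$. So $\mu_ka_k$ is bounded, and for some $c>0$,

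$$s_k\ge c\,a_k^2. \tag{5.3}$$

As $a$ is positive and continuous, $t_k\to\infty$.

*The function.* Let $\psi_k(t)=ty_k-G_k$. Fix a smooth function $\zeta$ on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Set $\psi=0$ for $t\le1$, and

$$\psi(t)=\psi_k(t)+\zeta\Big(\frac{t-t_k}{s_k}\Big)\big(\psi_{k+1}(t)-\psi_k(t)\big),\qquad t_k\le t\le t_{k+1}.$$

Then $\psi$ is smooth. Since $|y_{k+1}-y_k|\le G_k/t_k$ and $t_{k+1}\le2t_k$, both $\psi_{k+1}-\psi_k$ and its derivative are $O(s_k^2)$ on $[t_k,t_{k+1}]$. So $\psi''$ is bounded, and $J$ is globally Lipschitz.

*Verification.* At $x_k=(t_k,y_k)$ we have

$$F_k=\begin{pmatrix}G_k\\ \varphi_k\end{pmatrix},\qquad J_k=\begin{pmatrix}0&t_k\\-a_k&0\end{pmatrix}.$$

So the LM step is $x_{k+1}-x_k$, as given by (5.2). Since $|\varphi''|\le\theta$,

$$Pred_k-Ared_k\le s_k^4+\varphi_{k+1}^2-(\varphi_k-a_ks_k)^2\le(\theta^2/m^2+2\theta)s_k^2.$$

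Also $Pred_k\ge2ms_k^2$. By (5.1), $r_k\ge p_0$, so Algorithm 2.1 generates exactly this run.

For each $j$ there is $k$ with $|t_k-32^j|\le1$, and then $a_k\ge\theta2^{-j-1}$. By (5.3),

$$\|g_{k+1}\|\ge t_{k+1}s_k^2\ge c^2\theta^4(32^j-1)16^{-j-1},$$

which tends to infinity with $j$. □

**Theorem 5.2** *For every choice of the parameters of Algorithm 2.1, there is a globally Lipschitz $F\in C^\infty(R,R)$ such that the run from $x_0=0$ has $\limsup_{k\to\infty}|g_k|\ge1$.*

*Proof* Let $\mathcal F$ be the set of smooth functions $f:R\to(1,\infty)$ with $-2<f'<0$. Such functions have no stationary point and give positive LM steps. By Lemma 2.2, the run for any $f\in\mathcal F$ has $x_k\to+\infty$.

Start with $f_0(x)=3-\arctan x$ and $k_0=0$. Given $f_{j-1}\in\mathcal F$, choose $k_j>k_{j-1}$ such that, in its run, iteration $k_j-1$ is successful and $z_j:=x_{k_j}>j$. Take a closed interval $I_j$ centered at $z_j$, of positive length at most one, that contains no point other than $z_j$ of the finite set

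$$\{x_k,\;x_k+d_k:k<k_j\}.$$

Modify $f_{j-1}$ inside $I_j$ to obtain $f_j\in\mathcal F$ with $f_j(z_j)=f_{j-1}(z_j)$ and $f_j'(z_j)=-1$. To do so, blend the derivative with $-1$ on a very short interval around $z_j$, and restore its integral on each side by a small smooth correction. This is possible because $(-2,0)$ is open.

The first $k_j$ iterations do not use the derivative at $z_j$, so they are unchanged. They, and the data at $z_j$, are also unaffected by all later modifications. The intervals $I_j$ are locally finite, so the $f_j$ stabilize on compact sets to some $F\in\mathcal F$. For this function, $|g_{k_j}|=F(z_j)>1$ for every $j\ge1$. □

## 6 Conclusion and Discussion

The two global convergence theorems of Zhao and Fan [15] respond differently when their common assumption is weakened. The strong theorem fails if either Lipschitz condition is dropped. The weak theorem holds under either condition alone, and whenever $L(R)=o(\sqrt R)$, but it can fail when $L(R)=O(\sqrt R)$. For growth exponents below $1/2$, the worst-case complexity is $\Theta(\varepsilon^{-3})$. Among polynomial systems, the least degree at which weak global convergence can fail is three for Algorithm 2.1 and two for the classical rule.

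In all our examples of non-convergence the iterates are unbounded. For Algorithm 2.1 this is unavoidable, by Lemma 2.2.

Two questions remain. The system in Theorem 5.1 is not polynomial, and we do not know whether Algorithm 2.1 has $\|g_k\|\to0$ on every quadratic system. We also do not know the least dimension in which a cubic counterexample exists.
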